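\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Aave}{A^{\text{ave}}}
\newcommand{\Ap}{A^{\text{p}}}

\begin{document}

\title{Why Can Heavy Tailed Service Minimize Age?\\ A Short Proof for Preemptive LCFS and Infinite Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) measures how old the newest update at a destination is. Talak, Karaman, and Modiano studied AoI under renewal update generation and i.i.d.\ service times with a fixed mean. They showed that Pareto, log-normal, and Weibull service approach the least possible age as their tails grow heavier. This holds for peak and average age in the preemptive last come first serve (LCFS) queue, and for average age in the infinite server queue. They also showed that deterministic service is the worst choice for these metrics, provided that generation is Poisson in the LCFS case. We give a short, self-contained proof of these results. One sample path identity gives the average age of both queues, and a symmetry argument gives the LCFS peak age. The three distributions are all normalized powers of a fixed random variable, and tend to zero pointwise. The proof uses no stationary regime, transform, or truncated moment calculation.
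\end{abstract}

\section{Introduction}
A remote monitor or controller acts on the latest update it holds, and its performance depends on how old that update is. Age of information (AoI) tracks this quantity over time. Its time average is called the average age, and the average of its local maxima is called the peak age. The queueing analysis of AoI began with~\cite{kaul}, which optimized the rate at which updates are generated.

Talak, Karaman, and Modiano~\cite{tkm} fixed the rates and optimized the distributions. Their main result concerns the last come first serve queue with preemptive service (LCFSp) and the infinite server queue, both with renewal generation and i.i.d.\ service. Three heavy tailed families are asymptotically optimal, for peak and average age in the first queue and for average age in the second~\cite[Theorems~4 and~8]{tkm}. Deterministic service is the worst for these metrics in the M/G/1 LCFSp and G/G/$\infty$ queues~\cite[Theorems~5 and~7]{tkm}. Later versions appeared in~\cite{tkm2,tm}.

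The proof in~\cite{tkm} has three stages. It first derives age formulas, from a stationary Markov chain for LCFSp and from trapezoid areas for G/G/$\infty$. It then proves a sufficient condition for optimality in each queue. Lastly, it estimates a tail probability and a truncated mean for each family, with Stirling's formula in the Weibull case. The journal version~\cite{tm} keeps this plan for average age.

Other routes to the LCFSp average age are known. Inoue et al.~\cite{inoue} use the transform of the stationary age, and independently found the extremal role of determinacy for average age in the M/G/1 and G/M/1 cases. Soysal and Ulukus~\cite{soysal} use the second moment of the time between successful updates. Kesidis, Konstantopoulos, and Zazanis~\cite{kkz1,kkz2} use Palm calculus. These routes replace only the first stage, and only for one of the two queues.

In this work, we prove all the theorems of~\cite{tkm} on these two queues (Theorems~4--8 there) from three observations.
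\begin{enumerate}
\item The age equals that of a system with instant service, plus one rectangle per packet. The height and width of each rectangle are independent. This handles average age in both queues at once.
\item In the LCFSp queue, the sum of the peaks telescopes into exchangeable terms and two boundary terms.
\item Each heavy tailed family has the form $Y^r/(\mu\EX{Y^r})$ for a fixed $Y$, and tends to zero pointwise. This replaces the second and third stages entirely.
\end{enumerate}
We work directly with the definitions in~\cite{tkm}, which are limits of expectations, and justify each passage to the limit. We do not revisit the results of~\cite{tkm} on first come first serve queues, or its remarks on packet delay.

The theorems and age formulas below are known, and our contribution is the proof. Several of its ingredients have precedents. Subtracting the age under instant service is due to~\cite{kkz1}, and~\cite{kkz2} gives a stationary, distributional form of our Lemma~\ref{lem:ave} for LCFSp. The width of our rectangles, and its independence from the height, appear in~\cite[Lemma~6]{tkm} for G/G/$\infty$. Related forward-looking descriptions of stationary age are used in~\cite{parallel,cao}. Cutting time at successful updates is standard~\cite{soysal,kkz2}, and exchangeability given the number of renewals is a textbook device~\cite[Ch.~3]{ross}.

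Section~\ref{sec:age} sets up the model and proves the identity for average age. Sections~\ref{sec:lcfs} and~\ref{sec:inf} treat the LCFSp and infinite server queues, and Section~\ref{sec:conc} concludes.

\section{Age of Information}
\label{sec:age}
Packet $i$ is generated at time $t_i$, where $t_0=0$ and $t_{i+1}=t_i+X_i$. The inter-generation times $X_0,X_1,\ldots$ are i.i.d.\ and positive,\footnote{Positivity is implicit in~\cite{tkm}, whose proof uses $\pr{S<X}\to1$. If $X$ has an atom at $0$, this limit becomes $\pr{X>0}$. Our average age proofs are unaffected, but the peak age no longer tends to $\EX{X}$.} with distribution $F_X$ and finite mean $1/\lambda$. The service times $S_1,S_2,\ldots$ are i.i.d., with distribution $F_S$ and finite mean $1/\mu$, and are independent of the $X_i$. We write $X$ and $S$ for independent variables with these distributions. We assume no relation between $\lambda$ and $\mu$, and allow $\EX{X^2}=\infty$. The system starts empty, with packet $0$ already at the destination.

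Let $n(t)$ be the largest index generated by time $t$, and $\ell(t)$ the largest index received by time $t$. The age, and the age under instant service, are
\begin{equation}\nonumber
A(t)=t-t_{\ell(t)} \quad\text{and}\quad A_0(t)=t-t_{n(t)}.
\end{equation}
A packet is \emph{informative} if it is received before every newer packet. Let $P^k$ be the age just before the $k$th informative reception, and let $N(T)$ count these receptions up to time $T$. The average and peak age are
\begin{align}
\Aave&=\limsup_{T\to\infty}\EX{\frac1T\int_0^T A(t)\,dt},\nonumber\\
\Ap&=\limsup_{T\to\infty}\EX{\frac1{N(T)}\sum_{k=1}^{N(T)}P^k},\nonumber
\end{align}
where an empty average is $0$. The process $A_0$ is the age of a renewal process, for which it is classical that
\begin{equation}\label{eq:ideal}
\lim_{T\to\infty}\EX{\frac1T\int_0^T A_0(t)\,dt}=\frac{\EX{X^2}}{2\EX{X}}.
\end{equation}
The Appendix recalls the proof.

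For $i\ge1$, let $D_i$ be the time from $t_i$ until packet $i$, or any newer packet, is first received. In both of our queues an older packet never delays a newer one. Hence $D_i$ is a fixed function of $(X_j,S_j)_{j\ge i}$, and the following lemma applies.

\begin{framed}
\begin{lemma}\label{lem:ave}
Suppose that each $D_i$ is independent of $(t_1,\ldots,t_i)$ and is distributed as $D_1$. Then
\begin{equation}\nonumber
\Aave=\frac{\EX{X^2}}{2\EX{X}}+\EX{D_1}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
The difference $A(t)-A_0(t)=t_{n(t)}-t_{\ell(t)}$ is the sum of $X_{i-1}$ over $\ell(t)<i\le n(t)$. By the definition of $D_i$, this says that
\begin{equation}\label{eq:rect}
A(t)-A_0(t)=\sum_{i\ge1}X_{i-1}\,\ind{t_i\le t<t_i+D_i}.
\end{equation}
Let $H(T)$ be the expected integral of~\eqref{eq:rect} over $[0,T]$, and let $0<c<T$. The integral of the $i$th term lies between
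\begin{equation}\nonumber
\min(D_i,c)\,X_{i-1}\ind{t_i\le T-c}\quad\text{and}\quad D_i\,X_{i-1}\ind{t_i\le T}.
\end{equation}
Take expectations, use independence, and sum over $i$. Since $\sum_i X_{i-1}\ind{t_i\le u}=t_{n(u)}\le u$, we get
\begin{equation}\nonumber
\EX{\min(D_1,c)}\,\frac{\EX{t_{n(T-c)}}}{T}\le\frac{H(T)}{T}\le\EX{D_1}.
\end{equation}
The strong law gives $t_n/t_{n+1}\to1$, so $t_{n(T-c)}/T\to1$ almost surely and boundedly. Letting $T\to\infty$ and then $c\to\infty$ gives $H(T)/T\to\EX{D_1}$. Now add~\eqref{eq:ideal}.
\end{IEEEproof}

\section{LCFS Queues}
\label{sec:lcfs}
In the G/G/1 LCFSp queue, each new packet takes the server at once. Call packet $i\ge1$ \emph{clean} if $S_i<X_i$, and put
\begin{equation}\nonumber
p=\pr{S<X},\qquad m=\EX{\min(X,S)}.
\end{equation}
Throughout this section we make the two standing assumptions of~\cite{tkm}. First, $F_X$ or $F_S$ is continuous, so that ties $S_i=X_i$ have probability zero. Second, $N(T)\to\infty$, which here means $p>0$.

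A clean packet $i$ is received at time $t_i+S_i<t_{i+1}$. Any other packet is preempted, and cannot resume until a newer one has been received. So the informative packets are exactly the clean ones.

\begin{framed}
\begin{lemma}\label{lem:lcfs}
The G/G/1 LCFSp queue has
\begin{align}
\Aave&=\frac{\EX{X^2}}{2\EX{X}}+\frac mp,\nonumber\\
\Ap&=\frac{\EX{X}+\EX{S\,\ind{S<X}}}{p}.\nonumber
\end{align}
\end{lemma}
\end{framed}
\begin{IEEEproof}
\textbf{1. Average Age:} Starting from $t_i$, we wait $X_j$ for each packet $j$ before the first clean one, and then the service time of that clean packet. Thus
\begin{equation}\label{eq:wait}
D_i=\sum_{j\ge i}\min(X_j,S_j)\prod_{l=i}^{j-1}\ind{S_l\ge X_l}.
\end{equation}
The right side has mean $m\sum_{k\ge0}(1-p)^k=m/p$. Apply Lemma~\ref{lem:ave}.

\textbf{2. Peak Age:} Let $g_k$ and $V_k$ be the generation and service times of the $k$th clean packet, with $g_0=0$, and let $G_k=g_{k+1}-g_k$. Cutting the i.i.d.\ sequence $(X_i,S_i)$ just before each clean packet leaves an initial segment followed by i.i.d.\ blocks independent of it. So the pairs $(G_k,V_k)$, $k\ge1$, are i.i.d.\ and independent of $g_1$. A block holds one clean packet and a geometric number of others, with mean $(1-p)/p$. Therefore
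\begin{align}
\EX{G_1}&=\frac{\EX{X\ind{S<X}}}{p}+\frac{\EX{X\ind{S\ge X}}}{p}=\frac{\EX{X}}{p},\nonumber\\
\EX{V_1}&=\frac{\EX{S\,\ind{S<X}}}{p},\nonumber
\end{align}
and we must show that $\Ap=\EX{G_1+V_1}$.

The peaks are $P^k=g_k+V_k-g_{k-1}$, so
\begin{equation}\nonumber
\sum_{k=1}^{n}P^k=\sum_{k=1}^{n-1}(G_k+V_k)+g_1+V_n .
\end{equation}
Write $N=N(T)$. The event $\{N=n\}$ is $\{g_n+V_n\le T<g_{n+1}+V_{n+1}\}$, which is unchanged when the first $n-1$ pairs are permuted. On this event, the $n-1$ summands therefore have equal expectations. Hence the expected average of the first $N$ peaks equals
\begin{equation}\label{eq:sym}
\EX{\left(\frac{N-1}{N}(G_1+V_1)+\frac{g_1+V_N}{N}\right)\ind{N\ge1}}.
\end{equation}
Here $g_1\le X_0+D_1$ is integrable. Also $\EX{V_1^2}\le\EX{XS}/p<\infty$, so $Z^2=\sum_k (V_k/k)^2$ has finite mean. Thus $V_k/k$ tends to $0$ almost surely and is bounded by the integrable variable $Z$. Since $N\to\infty$, dominated convergence takes~\eqref{eq:sym} to $\EX{G_1+V_1}$.
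\end{IEEEproof}

We turn to the three heavy tailed families of~\cite{tkm}. Each is continuous with mean $1/\mu$, and each comes with a limit in which its tail grows heavier.
\begin{enumerate}
\item \emph{Pareto, as $\alpha\downarrow1$:} $\pr{S>s}=(\theta/s)^{\alpha}$ for $s\ge\theta$, where $\theta=(1-1/\alpha)/\mu$.
\item \emph{Log-normal, as $\sigma\to\infty$:} $S=e^{\sigma\xi-\sigma^2/2}/\mu$, where $\xi$ is standard normal.
\item \emph{Weibull, as $\kappa\downarrow0$:} $\pr{S>s}=e^{-(s/\beta)^\kappa}$, where $\beta=1/(\mu\Gamma(1+1/\kappa))$.
\end{enumerate}
We call these the \emph{three heavy tailed limits}. In each of them, $F_X$ and $\mu$ stay fixed.

\begin{framed}
\begin{lemma}\label{lem:heavy}
In each of the three heavy tailed limits, $m\to0$ and $p\to1$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Each family can be realized as
\begin{equation}\nonumber
S=\frac{Y^r}{\mu\,\EX{Y^r}},
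\end{equation}
with one fixed variable $Y>0$ independent of $X$. With $U$ uniform on $(0,1)$, the choices are as follows.
\begin{center}
\begin{tabular}{lccc}
 & $Y$ & $r$ & $\EX{Y^r}$\\ \hline
Pareto & $1/U$ & $1/\alpha\uparrow1$ & $1/(1-r)$\\
Log-normal & $e^{\xi}$ & $\sigma\to\infty$ & $e^{r^2/2}$\\
Weibull & $-\log U$ & $1/\kappa\to\infty$ & $\Gamma(1+r)$
\end{tabular}
\end{center}
In the first row, $Y^r\le Y$ and $\EX{Y^r}\to\infty$. In the other two, $Y$ is unbounded, so Markov's inequality gives, for each $y>0$,
\begin{equation}\nonumber
\frac{y^r}{\EX{Y^r}}\le\frac{2^{-r}}{\pr{Y>2y}}\to0 .
\end{equation}
In all cases $S\to0$ pointwise. So $\min(X,S)\to0$ and $\ind{S<X}\to1$. These are dominated by $X$ and $1$, so their expectations converge.
\end{IEEEproof}

The main theorem~\cite[Theorem~4]{tkm} is now immediate.

\begin{framed}
\begin{theorem}\label{thm:main}
Every G/G/1 LCFSp queue as above satisfies
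\begin{equation}\nonumber
\Ap\ge\EX{X}\quad\text{and}\quad\Aave\ge\frac{\EX{X^2}}{2\EX{X}}.
\end{equation}
For all $\lambda$ and $\mu$, both metrics converge to these bounds in each of the three heavy tailed limits.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Since $0\le\EX{S\,\ind{S<X}}\le m$, Lemma~\ref{lem:lcfs} gives
\begin{equation}\nonumber
\EX{X}\le\Ap\le\frac{\EX{X}+m}{p}.
\end{equation}
It also shows that $\Aave$ equals its bound plus $m/p\ge0$. By Lemma~\ref{lem:heavy}, $m\to0$ and $p\to1$. In particular, the assumption $p>0$ holds near the limit.
\end{IEEEproof}

\subsection{M/G/1 Queue}
With Poisson generation, the same formulas identify the worst service distribution~\cite[Theorem~5]{tkm}.

\begin{framed}
\begin{theorem}
For all $\lambda$ and $\mu$, the M/G/1 LCFSp queue satisfies
\begin{equation}\nonumber
\Aave\le\frac{e^{\lambda/\mu}}{\lambda}\quad\text{and}\quad\Ap\le\frac{e^{\lambda/\mu}}{\lambda}+\frac1\mu .
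\end{equation}
Deterministic service attains both bounds.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Conditioning on $S$ gives $p=\EX{e^{-\lambda S}}$ and $m=(1-p)/\lambda$. Lemma~\ref{lem:lcfs} becomes
\begin{equation}\nonumber
\Aave=\frac1{\lambda p},\qquad\Ap=\frac1{\lambda p}+\frac{\EX{Se^{-\lambda S}}}{p}.
\end{equation}
Jensen's inequality gives $p\ge e^{-\lambda/\mu}$. Taking expectations in $(S-1/\mu)(e^{-\lambda S}-e^{-\lambda/\mu})\le0$ gives $\EX{Se^{-\lambda S}}\le p/\mu$. Both are equalities for constant $S$.
\end{IEEEproof}

\subsection{G/M/1 Queue}
With exponential service, they identify the best generation distribution~\cite[Theorem~6]{tkm}.

\begin{framed}
\begin{theorem}
For all $\lambda$ and $\mu$, the G/M/1 LCFSp queue satisfies
\begin{equation}\nonumber
\Aave\ge\frac1{2\lambda}+\frac1\mu\quad\text{and}\quad\Ap\ge\frac1\lambda+\frac1\mu .
\end{equation}
Periodic generation attains both bounds.
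\end{theorem}
\end{framed}
\begin{IEEEproof}
Conditioning on $X$ gives $p=\EX{1-e^{-\mu X}}$ and $m=p/\mu$. Also, $X+S\,\ind{S<X}=\min(X,S)+X\ind{S<X}$. Lemma~\ref{lem:lcfs} becomes
\begin{equation}\nonumber
\Aave=\frac{\EX{X^2}}{2\EX{X}}+\frac1\mu,\quad
\Ap=\frac{\EX{X(1-e^{-\mu X})}}{p}+\frac1\mu .
\end{equation}
Now $\EX{X^2}\ge1/\lambda^2$. Taking expectations in $(X-1/\lambda)(e^{-\mu/\lambda}-e^{-\mu X})\ge0$ gives $\EX{X(1-e^{-\mu X})}\ge p/\lambda$. Both are equalities for constant $X$.
\end{IEEEproof}

\section{Infinite Servers}
\label{sec:inf}
In the G/G/$\infty$ queue, every packet $j$ is received at time $t_j+S_j$. Neither distribution needs to be continuous. By Lemma~\ref{lem:ave}, we only have to bound
\begin{equation}\label{eq:dinf}
D_1=\min_{j\ge1}\,(t_j-t_1+S_j).
\end{equation}
Two choices of $j$ give~\cite[Theorems~7 and~8]{tkm}.

\begin{framed}
\begin{theorem}
For all $\lambda$ and $\mu$, the G/G/$\infty$ queue satisfies
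\begin{equation}\nonumber
\Aave\le\frac{\EX{X^2}}{2\EX{X}}+\frac1\mu .
\end{equation}
Deterministic service attains this bound.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Taking $j=1$ in~\eqref{eq:dinf} gives $D_1\le S_1$, with equality when all service times are equal. Apply Lemma~\ref{lem:ave}.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
Every G/G/$\infty$ queue satisfies
\begin{equation}\nonumber
\Aave\ge\frac{\EX{X^2}}{2\EX{X}}.
\end{equation}
For all $\lambda$ and $\mu$, the average age converges to this bound in each of the three heavy tailed limits.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The bound follows from Lemma~\ref{lem:ave}, since $D_1\ge0$. When $p>0$, take $j$ in~\eqref{eq:dinf} to be the first clean packet. Then $D_1$ is at most the right side of~\eqref{eq:wait} with $i=1$, so $\EX{D_1}\le m/p$. This tends to $0$ by Lemma~\ref{lem:heavy}.
\end{IEEEproof}

\textbf{Heavy Tails vs Short Services:} The proofs use the three families only through the fact that $S\to0$. The heavy tail serves to hold $\EX{S}$ at $1/\mu$ while this happens, by placing the mean on rare, long services. These cost little age, because in~\eqref{eq:wait} a packet contributes at most one inter-generation time, however long its service is.

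\section{Conclusion}
\label{sec:conc}
We gave a short proof of the theorems of Talak, Karaman, and Modiano on extremal distributions for age in the LCFSp and infinite server queues, with renewal generation and i.i.d.\ service. In both queues, the average age is its value under instant service plus the mean wait for a packet or a newer one. This wait is at most the wait for a clean packet, whose mean vanishes in the Pareto, log-normal, and Weibull limits because the service time itself tends to zero. For the same reason, the LCFSp peak age tends to the mean inter-generation time.

\appendix[Average Age under Instant Service]
We recall the textbook proof of~\eqref{eq:ideal}; see~\cite[Ch.~3]{ross}. The graph of $A_0$ consists of triangles with areas $X_i^2/2$, so
\begin{equation}\nonumber
\sum_{i=0}^{n(T)-1}\frac{X_i^2}{2}\le\int_0^T A_0(t)\,dt\le\sum_{i=0}^{n(T)}\frac{X_i^2}{2}.
\end{equation}
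By the strong law, the left side divided by $T$ tends to $\lambda\EX{X^2}/2$ almost surely, even if this value is infinite. Fatou's lemma gives the lower bound in~\eqref{eq:ideal}.

The number of terms on the right, $n(T)+1$, is a stopping time for $X_0,X_1,\ldots$. By Wald's identity, the right side has mean $\EX{n(T)+1}\EX{X^2}/2$. The elementary renewal theorem states that $\EX{n(T)}/T\to\lambda$, which gives the matching upper bound.

\end{document}
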